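# A short proof of the scaling limits for sample autocovariance operators of Hilbert space-valued linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Düker and Zoubouloglou that the sample autocovariance operators of a long-range dependent linear process in a Hilbert space converge to an infinite-dimensional Rosenblatt distribution. Up to an error that vanishes in mean square, all lags equal one discrete double integral of the limiting kernel. The proof uses orthogonality, dominated convergence, Young's inequality and the central limit theorem for i.i.d. vectors. It also weakens the integrability condition on the memory parameter. Fourth moments are taken in the Hilbert norm. On finite measure spaces this follows from the $L^4$ condition in the original statement, and on infinite ones a counterexample shows that the original condition is insufficient. The Gaussian regime follows from the same orthogonality bound.

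## 1 Introduction

Let $\mathbb H$ be a real separable Hilbert space, let $\{\varepsilon_j\}_{j\in\mathbb Z}$ be centered i.i.d. random elements of $\mathbb H$, and let $\{u_j\}_{j\ge0}$ be bounded operators on $\mathbb H$. We study the linear process
$$
X_n=\sum_{j=0}^\infty u_j\varepsilon_{n-j},\qquad n\in\mathbb Z, \tag{1.1}
$$
through its sample and population autocovariance operators
$$
\widehat\Gamma_{N,h}\doteq\frac1N\sum_{n=1}^N X_{n+h}\otimes X_n,\qquad \Gamma_h\doteq \mathrm E(X_h\otimes X_0). \tag{1.2}
$$
The problem is to find the joint scaling limit of $\widehat\Gamma_{N,h}-\Gamma_h$, $h=0,\dots,H$, in $\mathbb H\otimes\mathbb H$.

When $\sum_j\|u_j\|_{\rm op}<\infty$, the limit is Gaussian by Mas (2002). For $\mathbb H=\mathbb R$ and $u_j\sim j^{d-1}$, Horváth and Kokoszka (2008) obtain, under a fourth moment condition, a Gaussian limit for $0<d<1/4$ and a Rosenblatt limit for $1/4<d<1/2$. The corresponding model in a Hilbert space is
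$$
u_j=(j+1)^{T-I},\qquad T\text{ bounded and self-adjoint}. \tag{1.3}
$$
Its partial sums were studied by Characiejus and Račkauskas (2013) and Düker (2018).

Düker and Zoubouloglou (2025), cited below as [DZ], treat the autocovariances in two regimes. In the first, $\sum_j\|u_j\|_{\rm op}^{4/3}<\infty$ and the limit is Gaussian. Their main theorem concerns the second, in which (1.3) holds and $T$ is unitarily equivalent to multiplication by a function with values in $(1/4,1/2)$. The limit is then a double Wiener–Itô integral with values in a function space. We know of no other proof of this theorem. The later non-central limit theorem of Düker, Ruiz-Medina and Zoubouloglou (2026) assumes a Gaussian process with simultaneously diagonalizable autocovariance operators, and so does not contain it.

We shorten the proof in three places.

1. **Convergence of the kernels.** Lemma 5.3 of [DZ] bounds the discretized kernel by the limiting kernel plus three boundary terms, which need separate integral estimates. We attach each innovation to a time cell lying $H+1$ steps to the left of the usual one. At every lag, the discretized kernel is then bounded by a constant multiple of its limit, and there are no boundary terms.

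2. **Construction of the limit and weak convergence.** Section 4 and Lemma A.3 of [DZ] work point by point in the space variable. They use the integrals of Fox and Taqqu (1987), measurable modifications, finite-dimensional distributions and the criterion of Cremers and Kadelka (1986). We use a single Hilbert space-valued Brownian motion and step kernels with *bounded* coefficients. For these kernels, the discrete integral is a continuous function of finitely many sums of i.i.d. vectors. One inequality then constructs the limit and extends the convergence to all kernels. None of the tools just listed is needed.

3. **The diagonal.** One application of Young's inequality replaces the covariance summations in Lemma 5.1 of [DZ]. It gives a bound that is uniform in the memory parameter.

Several ingredients are classical. Approximating off-diagonal forms by step kernels goes back to Surgailis (1982); see also Proposition 14.3.2 of Giraitis, Koul and Surgailis (2012). The diagonal is split off as in Horváth and Kokoszka (2008) and [DZ]. The integral is constructed as in Itô (1951), and the orthogonality is that of Hoeffding (1948). For scalar kernels, domination of the discretized kernel appears in the proof of Theorem 6.5 of Bai and Taqqu (2014).

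One hypothesis of [DZ] needs a correction. Their statement asks for a fourth moment of the $L^4$ norm of the innovation, while their proof uses a fourth moment of the Hilbert norm. We assume the latter. Proposition 3.4 recovers the printed statement on every finite measure space and shows that it is false for Lebesgue measure on $(0,\infty)$.

Section 2 collects notation and standard facts, and Section 3 states the results. Section 4 constructs the double integrals, and Section 5 proves the theorems. The argument for the second regime consists of Lemma 2.1, Section 4 and Sections 5.2–5.3. Section 6 lists two questions, and Appendix A deals with the $L^4$ condition.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $\|\cdot\|$ for the norm of the Hilbert space at hand and $|A|$ for the length of an interval $A$. The space $\mathbb H\otimes\mathbb H$ is identified with the Hilbert–Schmidt operators on $\mathbb H$.

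By the spectral theorem, for $T$ as in (1.3) there are a $\sigma$-finite measure space $(\mathbb Y,\mu)$ and a unitary $U:\mathbb H\to L^2(\mathbb Y)$ such that $UTU^*$ is the operator $D_d$ of multiplication by a bounded real function $d$. The space $L^2(\mathbb Y)$ is always separable here. We identify $L^2(\mathbb Y)\otimes L^2(\mathbb Y)$ with $L^2(\mathbb Y^2)$, so that $(\xi\otimes\eta)(r,s)=\xi(r)\eta(s)$. Random elements of these spaces are represented by jointly measurable functions.

When $\mathbb H=L^2(\mathbb Y)$ and $\mathrm E\|\varepsilon_0\|^2<\infty$, put
$$
\sigma^2(r)\doteq\mathrm E\,\varepsilon_0(r)^2,\qquad \nu(dr)\doteq\sigma^2(r)\,\mu(dr).
$$
The measure $\nu$ is finite. We discard the set $\{\sigma=0\}$, on which the innovations vanish.

### 2.2 Elements of probability in Hilbert spaces

We use the following textbook facts.

**(F1)** If $\xi_j$ are centered, i.i.d. and square integrable in a separable Hilbert space, then $N^{-1/2}\sum_{j=1}^N\xi_j$ converges in distribution to a centered Gaussian element with the covariance of $\xi_1$ (Bosq, 2000, Theorem 2.7).

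**(F2)** Suppose that, in a separable Hilbert space, $Z_N^{(m)}\xrightarrow{d}Z^{(m)}$ as $N\to\infty$ for each $m$, and that $\sup_N\mathrm E\|Z_N-Z_N^{(m)}\|^2\to0$ as $m\to\infty$. Then $Z_N$ and $Z^{(m)}$ converge in distribution to a common limit. Indeed, the bounded Lipschitz distance is a complete metric for weak convergence (Dudley, 2002, Sections 11.3 and 11.5), and the distance between the laws of $Z$ and $Z'$ is at most $\mathrm E\|Z-Z'\|$.

**(F3)** Young's inequality: $\|a*b\|_{\ell^2}\le\|a\|_{\ell^p}\|b\|_{\ell^q}$ for sequences on $\mathbb Z$, if $p,q\ge1$ and $1/p+1/q=3/2$.

**Lemma 2.1.** *Let $\xi_j$ be independent random elements. Let $Z_{ij}$ be a square integrable, Hilbert space-valued function of $(\xi_i,\xi_j)$ which becomes zero when either $\xi_i$ or $\xi_j$ is integrated out. Then*
$$
\mathrm E\Big\|\sum_{i,j}Z_{ij}\Big\|^2\le2\sum_{i,j}\mathrm E\|Z_{ij}\|^2,
$$
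*and the series converges unconditionally in mean square if the right side is finite.*

*Proof:* If $\{i,j\}\ne\{k,l\}$, some index belongs to only one of the two sets. Integrating out the corresponding variable gives $\mathrm E\langle Z_{ij},Z_{kl}\rangle=0$. Now group the terms by unordered pairs and use $\|Z_{ij}+Z_{ji}\|^2\le2\|Z_{ij}\|^2+2\|Z_{ji}\|^2$. ∎

In particular, let $\xi_j$ be independent centered elements of $L^2(\mathbb Y)$ with $\mathrm E\,\xi_j(r)^2=\sigma^2(r)$, and let $a_{ij}\in L^2(\nu^{\otimes2})$ act by pointwise multiplication. The lemma and Fubini's theorem give
$$
\mathrm E\Big\|\sum_{i\ne j}a_{ij}\,\xi_i\otimes\xi_j\Big\|^2\le2\int_{\mathbb Y^2}\sum_{i\ne j}a_{ij}^2\,d\nu^{\otimes2}. \tag{2.1}
$$

### 2.3 Properties of the linear process

The series (1.1) converges in mean square when $\sum_j\mathrm E\|u_j\varepsilon_0\|^2<\infty$. For square integrable innovations, this holds if $\sum_j\|u_j\|_{\rm op}^{4/3}<\infty$. For $\mathbb H=L^2(\mathbb Y)$ and $T=D_d$ with $0<d<1/2$, it holds if $\int(1-2d)^{-1}d\nu<\infty$, because $\sum_{j\ge0}(j+1)^{2d-2}\le2/(1-2d)$.

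Set $u_j\doteq0$ for $j<0$ and $\zeta_{ij}\doteq\varepsilon_i\otimes\varepsilon_j-\mathrm E(\varepsilon_i\otimes\varepsilon_j)$. Multiplying the two series gives
$$
N(\widehat\Gamma_{N,h}-\Gamma_h)=\sum_{i,j\in\mathbb Z}\Big(\sum_{n=1}^Nu_{n+h-i}\otimes u_{n-j}\Big)\zeta_{ij}. \tag{2.2}
$$
Here the partial sums over $|i|,|j|\le M$ converge in $L^1(\Omega;\mathbb H\otimes\mathbb H)$, by the Cauchy–Schwarz inequality.

## 3 Main Results

Fix the largest lag $H\ge0$. We begin with the Gaussian regime. For $x,y,z,w\in\mathbb H$ and $k\in\mathbb Z$, write $\Gamma_k(x,y)\doteq\mathrm E\langle X_k,x\rangle\langle X_0,y\rangle$. Let $\kappa(x,y,z,w)$ be the joint cumulant of $\langle\varepsilon_0,x\rangle$, $\langle\varepsilon_0,y\rangle$, $\langle\varepsilon_0,z\rangle$ and $\langle\varepsilon_0,w\rangle$.

**Theorem 3.1** (First regime). *If $\sum_j\|u_j\|_{\rm op}^{4/3}<\infty$ and $\mathrm E\|\varepsilon_0\|^4<\infty$, then*
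$$
\big(\sqrt N(\widehat\Gamma_{N,h}-\Gamma_h)\big)_{h=0}^H\xrightarrow{d}(G_0,\dots,G_H)\quad\text{in }(\mathbb H\otimes\mathbb H)^{H+1}.
$$
*The limit is centered Gaussian, with*
$$
\begin{aligned}
\mathrm E\langle G_p,x\otimes y\rangle\langle G_q,z\otimes w\rangle
={}&\sum_{k\in\mathbb Z}\big[\Gamma_{k+p-q}(x,z)\Gamma_k(y,w)+\Gamma_{k+p}(x,w)\Gamma_{k-q}(y,z)\big]\\
&+\sum_{i,j\ge0}\kappa(u_{i+p}^*x,\,u_i^*y,\,u_{j+q}^*z,\,u_j^*w).
\end{aligned} \tag{3.1}
$$

This is Theorem 3.1 of [DZ], with Bartlett's covariance formula written on elementary tensors. The lag sums printed there start at zero. They must run over $\mathbb Z$, as in the scalar formula (3.1) of Horváth and Kokoszka (2008).

For the second regime, first let $\mathbb H=L^2(\mathbb Y)$ and $T=D_d$. Then $u_j$ is multiplication by $u_j(r)=(j+1)^{d(r)-1}$ for $j\ge0$. In this case we write $\widehat\gamma_{N,h}$ and $\gamma_h$ for the quantities in (1.2), and normalize by
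$$
(\Xi_Nf)(r,s)\doteq N^{1-d(r)-d(s)}f(r,s).
$$

**Theorem 3.2.** *Suppose that $d$ takes values in $(1/4,1/2)$, that*
$$
\mathrm E\|\varepsilon_0\|^4<\infty, \tag{3.2}
$$
*and that*
$$
\int_{\mathbb Y}\frac{\sigma^2(r)}{(1-2d(r))\sqrt{4d(r)-1}}\,\mu(dr)<\infty. \tag{3.3}
$$
*Then, with the Rosenblatt variable $\mathfrak R$ of (4.5),*
$$
\big(\Xi_N(\widehat\gamma_{N,h}-\gamma_h)\big)_{h=0}^H\xrightarrow{d}(\mathfrak R,\dots,\mathfrak R)\quad\text{in }L^2(\mathbb Y^2)^{H+1}. \tag{3.4}
$$

For a general $\mathbb H$, put $\Delta_N^U\doteq(U^*\otimes U^*)\,\Xi_N\,(U\otimes U)$.

**Theorem 3.3** (Second regime). *Assume (1.3), where $UTU^*=D_d$ and $d$ takes values in $(1/4,1/2)$. Suppose that (3.2) holds, and that (3.3) holds with $\sigma^2(r)=\mathrm E\,(U\varepsilon_0)(r)^2$. Then*
$$
\big(\Delta_N^U(\widehat\Gamma_{N,h}-\Gamma_h)\big)_{h=0}^H\xrightarrow{d}(\mathfrak Z_U,\dots,\mathfrak Z_U)\quad\text{in }(\mathbb H\otimes\mathbb H)^{H+1},
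$$
*where $\mathfrak Z_U\doteq(U^*\otimes U^*)\mathfrak R$ and $\mathfrak R$ is built from the covariance of $U\varepsilon_0$.*

These correspond to Theorems 3.3 and 3.5 of [DZ]. The function $d$ may approach both $1/4$ and $1/2$. The integrability condition in [DZ] has $2d-1/2$ in place of $\sqrt{4d-1}$, and therefore implies (3.3). The moment condition printed there is
$$
\mathrm E\|\varepsilon_0\|_{L^4(\mathbb Y)}^4<\infty, \tag{3.5}
$$
applied to $U\varepsilon_0$ in the general case. However, the proof of their Lemma 5.1 needs the integral
$$
\int_{\mathbb Y^2}\operatorname{Var}\big(\varepsilon_0(r)\varepsilon_0(s)\big)\,\mu(dr)\mu(ds)=\mathrm E\|\varepsilon_0\|^4-\|\mathrm E(\varepsilon_0\otimes\varepsilon_0)\|^2
$$
to be finite, which is exactly (3.2). The next result describes what is true under (3.5).

**Proposition 3.4.** *In Theorem 3.2, replace (3.2) by (3.5).*

1. *The convergence (3.4) holds after restriction to $F\times F$ whenever $\mu(F)<\infty$. In particular, (3.4) holds if $\mu$ is finite.*
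2. *For arbitrary $\sigma$-finite $\mu$, (3.4) holds if and only if its left side is tight.*
3. *Tightness can fail for Lebesgue measure on $(0,\infty)$ and $d\equiv1/3$, with all the hypotheses printed in [DZ] satisfied.*

Thus Theorem 3.2 yields the conclusion of [DZ] in every case where, under their hypotheses, a limit in distribution exists.

## 4 Double Wiener–Itô Integrals in Function Spaces

In this section $\mathbb H=L^2(\mathbb Y)$, and only second moments of the innovations are used. Let $W$ be a two-sided $L^2(\mathbb Y)$-valued Brownian motion with the covariance of $\varepsilon_0$. Explicitly, $W(t)=\sum_k\sqrt{\lambda_k}\beta_k(t)\phi_k$, where $(\lambda_k,\phi_k)$ are the eigenpairs of that covariance operator and the $\beta_k$ are independent standard two-sided Brownian motions. Write $W(A)$ for the increment over an interval $A$. The space of kernels is
$$
\mathcal H^2\doteq L^2\big(\mathbb R^2\times\mathbb Y^2,\ dx\,dy\,\nu(dr)\,\nu(ds)\big).
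$$

Call a kernel *special* if it is a finite sum of terms $c(r,s)\mathbf 1_{A\times B}(x,y)$, where $c\in L^2(\mathbb Y^2)$ is bounded and $A,B$ are bounded intervals at positive distance from each other. Special kernels are dense in $\mathcal H^2$. Indeed, such functions $c$ are dense in $L^2(\nu^{\otimes2})$, and such rectangles span a dense subspace of $L^2(\mathbb R^2)$ because the diagonal is a null set.

After subdividing the intervals, a special kernel takes the form $f=\sum_{k\ne l}c_{kl}\mathbf 1_{A_k\times A_l}$. Here the $A_k$ are disjoint intervals, and $c_{kl}=0$ unless $A_k$ and $A_l$ are at positive distance. Define
$$
\mathcal I_2(f)\doteq\sum_{k\ne l}c_{kl}\,W(A_k)\otimes W(A_l). \tag{4.1}
$$
Further subdivision does not change this sum, so $\mathcal I_2$ is well defined and linear. Applying (2.1) to $\xi_k=|A_k|^{-1/2}W(A_k)$ gives
$$
\mathrm E\|\mathcal I_2(f)\|^2\le2\|f\|_{\mathcal H^2}^2. \tag{4.2}
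$$
Hence $\mathcal I_2$ extends to a bounded linear map from $\mathcal H^2$ to $L^2(\Omega;L^2(\mathbb Y^2))$.

This is the integral of Definition 4.2 in [DZ], with integrators $W^{(r)}(A)=W(A)(r)$. That definition takes the $L^1(\Omega)$ limit of the sums (4.1) along special kernels that converge in $L^2(\mathbb R^2)$ for almost every $(r,s)$. Any sequence converging in $\mathcal H^2$ has a subsequence with this property.

### 4.1 Discrete double integrals

We attach $\varepsilon_j$ to the cell
$$
J_j\doteq\Big(\frac{j-H-2}N,\ \frac{j-H-1}N\Big].
$$
The shift by $H+1$ will be used in (5.3). For $f\in\mathcal H^2$, put
$$
Q_N(f)\doteq\sum_{i\ne j}\Big(N\int_{J_i\times J_j}f(x,y,\cdot,\cdot)\,dx\,dy\Big)\,\varepsilon_i\otimes\varepsilon_j. \tag{4.3}
$$
By the Cauchy–Schwarz inequality, the square of the coefficient in parentheses is at most $\int_{J_i\times J_j}f^2\,dx\,dy$. So (2.1) gives, for every $N$,
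$$
\mathrm E\|Q_N(f)\|^2\le2\|f\|_{\mathcal H^2}^2. \tag{4.4}
$$

**Lemma 4.1.** *For every $f\in\mathcal H^2$, we have $Q_N(f)\xrightarrow{d}\mathcal I_2(f)$ in $L^2(\mathbb Y^2)$.*

*Proof:* By (4.2), (4.4) and (F2), it suffices to treat a special kernel $f=\sum_{k\ne l}c_{kl}\mathbf 1_{A_k\times A_l}$. For large $N$, no cell meets both $A_k$ and $A_l$ when $c_{kl}\ne0$. Therefore
$$
Q_N(f)=\sum_{k\ne l}c_{kl}\,W_N(A_k)\otimes W_N(A_l),\qquad W_N(A)\doteq\sqrt N\sum_j|A\cap J_j|\,\varepsilon_j.
$$
Apart from at most two terms of mean square $O(1/N)$, the vector $W_N(A_k)$ equals $N^{-1/2}\sum_{j:J_j\subset A_k}\varepsilon_j$. These sums are independent for different $k$ and have $N|A_k|+O(1)$ terms. By (F1), $(W_N(A_k))_k\xrightarrow{d}(W(A_k))_k$.

The map $(w_k)_k\mapsto\sum_{k\ne l}c_{kl}\,w_k\otimes w_l$ is continuous into $L^2(\mathbb Y^2)$ because the $c_{kl}$ are bounded. The continuous mapping theorem completes the proof. ∎

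### 4.2 The Rosenblatt distribution

Let $g(v,x,r)\doteq(v-x)^{d(r)-1}$ for $v>x$, and $g(v,x,r)\doteq0$ otherwise. As in [DZ], set
$$
\mathfrak f(x,y,r,s)\doteq\int_0^1g(v,x,r)\,g(v,y,s)\,dv,\qquad \mathfrak R\doteq\mathcal I_2(\mathfrak f). \tag{4.5}
$$

**Lemma 4.2.** *If $d$ takes values in $(1/4,1/2)$ and (3.3) holds, then $\mathfrak f\in\mathcal H^2$.*

*Proof:* For $v\ne v'$, scaling gives $\int_{\mathbb R}g(v,x,r)g(v',x,r)\,dx=b(r)|v-v'|^{2d(r)-1}$. Splitting the integral at $t=1$, we find that the constant satisfies
$$
b(r)=\int_0^\infty\big(t(1+t)\big)^{d(r)-1}dt\le\frac1{d(r)}+\frac1{1-2d(r)}\le\frac3{1-2d(r)}.
$$
By Tonelli's theorem,
$$
\int_{\mathbb R^2}\mathfrak f^2\,dx\,dy=b(r)b(s)\int_0^1\!\!\int_0^1|v-v'|^{2d(r)+2d(s)-2}\,dv\,dv'\le\frac{2\,b(r)b(s)}{2d(r)+2d(s)-1}.
$$
The denominator is the arithmetic mean of $4d(r)-1$ and $4d(s)-1$, so it is at least their geometric mean. Hence $\|\mathfrak f\|_{\mathcal H^2}^2$ is at most $18$ times the square of the integral in (3.3). ∎

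## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.1

This subsection is not used for the second regime. We truncate the filter, as in the scalar argument of Brockwell and Davis (1991, Section 7.3).

For a sequence of operators $a=(a_j)_{j\in\mathbb Z}$, put
$$
|a|\doteq\Big(\sum_j\|a_j\|_{\rm op}^{4/3}\Big)^{3/4},\qquad \rho_a(k)\doteq\sum_j\|a_j\|_{\rm op}\|a_{j+k}\|_{\rm op}.
$$
By (F3), $\|\rho_a\|_{\ell^2}\le|a|^2$. Consider the bilinear expression
$$
S_N(a,b)\doteq N^{-1/2}\sum_{i,j}\Big(\sum_{n=1}^Na_{n-i}\otimes b_{n-j}\Big)\zeta_{ij}.
$$
Since $\mathrm E\|\zeta_{ij}\|^2\le\mathrm E\|\varepsilon_0\|^4$, Lemma 2.1 and the Cauchy–Schwarz inequality give
$$
\mathrm E\|S_N(a,b)\|^2\le\frac{2\,\mathrm E\|\varepsilon_0\|^4}N\sum_{n,n'=1}^N\rho_a(n-n')\rho_b(n-n')\le2\,\mathrm E\|\varepsilon_0\|^4\,|a|^2|b|^2. \tag{5.1}
$$
By (2.2), $\sqrt N(\widehat\Gamma_{N,h}-\Gamma_h)=S_N(u_{\cdot+h},u)$. Replace $u_j$ by $u_j^{(m)}\doteq u_j\mathbf 1_{\{j\le m\}}$. By (5.1) and bilinearity, the resulting error tends to zero in mean square as $m\to\infty$, uniformly in $N$.

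For the truncated filter, the vector of all lags has the form $N^{-1/2}\sum_{n=1}^NV_n$, where $(V_n)$ is stationary, centered, square integrable and $(m+H)$-dependent. A real sequence with these properties satisfies the central limit theorem, with limiting variance equal to the sum of its autocovariances (Brockwell and Davis, 1991, Theorem 6.4.2). By the Cramér–Wold device, the same holds for $(PV_n)$ when $P$ is an orthogonal projection of finite rank. Moreover,
$$
\sup_N\mathrm E\Big\|N^{-1/2}\sum_{n=1}^N(I-P)V_n\Big\|^2\le(2m+2H+1)\,\mathrm E\|(I-P)V_0\|^2\longrightarrow0\quad\text{as }P\uparrow I.
$$
Weak limits of centered Gaussian elements are centered Gaussian, and the covariances of linear functionals converge. So (F2) gives a Gaussian limit $G^{(m)}$ for the truncated filter. Expanding fourth moments into cumulants shows that its covariance is (3.1) for the filter $u^{(m)}$.

A second application of (F2) gives the asserted convergence, with $G$ the weak limit of $G^{(m)}$. Formula (3.1) passes to the limit by dominated convergence. Indeed, the truncated $\Gamma_k(x,y)$ are bounded by a multiple of $\rho_u(k)$, which is square summable. The cumulants are bounded by a multiple of $\|u_{i+p}\|_{\rm op}\|u_i\|_{\rm op}\|u_{j+q}\|_{\rm op}\|u_j\|_{\rm op}$, which is summable in $(i,j)$. ∎

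### 5.2 Proof of Theorem 3.2

We show that, for each $h\in\{0,\dots,H\}$,
$$
\mathrm E\big\|\Xi_N(\widehat\gamma_{N,h}-\gamma_h)-Q_N(\mathfrak f)\big\|^2\longrightarrow0. \tag{5.2}
$$
Since $Q_N(\mathfrak f)$ does not depend on $h$, Lemmas 4.1 and 4.2 then give the joint convergence (3.4).

Write $\delta\doteq d(r)+d(s)\in(1/2,1)$. By (2.2),
$$
\Xi_N(\widehat\gamma_{N,h}-\gamma_h)=\sum_{i\ne j}a_{ij}\,\varepsilon_i\otimes\varepsilon_j+\sum_ja_{jj}\,\zeta_{jj},\qquad a_{ij}(r,s)\doteq N^{-\delta}\sum_{n=1}^Nu_{n+h-i}(r)\,u_{n-j}(s).
$$

*The off-diagonal sum.* For $v\in(0,1]$ and $x\in J_i$, put $k\doteq\lceil Nv\rceil+h-i$ and
$$
g_{N,h}(v,x,r)\doteq N^{1-d(r)}u_k(r)=
\begin{cases}\big((k+1)/N\big)^{d(r)-1},&k\ge0,\\ 0,&k<0.\end{cases}
$$
We have $\lceil Nv\rceil-1<Nv\le\lceil Nv\rceil$ and $i-H-2<Nx\le i-H-1$. Since $0\le h\le H$, it follows that
$$
k<N(v-x)<k+H+2. \tag{5.3}
$$
If $k\ge0$, this gives $0<v-x<(H+2)(k+1)/N$. For fixed $v$ and $x$, it also shows that $(k+1)/N\to v-x$. Consequently,
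$$
0\le g_{N,h}\le(H+2)\,g\qquad\text{and}\qquad g_{N,h}\to g\ \text{ pointwise}. \tag{5.4}
$$

Now let
$$
f_{N,h}(x,y,r,s)\doteq\int_0^1g_{N,h}(v,x,r)\,g_{N,0}(v,y,s)\,dv.
$$
The integrand is constant in $v$ on each interval $((n-1)/N,n/N]$, so $f_{N,h}=Na_{ij}$ on $J_i\times J_j$. By (4.3), the off-diagonal sum is exactly $Q_N(f_{N,h})$.

By (5.4) and dominated convergence in $v$, we have $f_{N,h}\to\mathfrak f$ wherever $\mathfrak f$ is finite, hence almost everywhere. Also $0\le f_{N,h}\le(H+2)^2\,\mathfrak f$, and $\mathfrak f\in\mathcal H^2$. Dominated convergence and (4.4) therefore give
$$
\mathrm E\|Q_N(f_{N,h})-Q_N(\mathfrak f)\|^2\le2\|f_{N,h}-\mathfrak f\|_{\mathcal H^2}^2\longrightarrow0.
$$

*The diagonal sum.* Let $w_k\doteq(k+1)^{\delta-2}$ for $k\ge0$, and $w_k\doteq0$ for $k<0$. Then $0\le a_{jj}\le N^{-\delta}\sum_{n=1}^Nw_{n-j}$. Take
$$
p=\frac4{1+2\delta},\qquad q=\frac4{5-2\delta}.
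$$
These exponents satisfy $p,q>1$, $1/p+1/q=3/2$ and $q(2-\delta)\ge4/3$. In particular, $\|w\|_{\ell^q}\le\sum_{k\ge1}k^{-4/3}\le4$. By (F3),
$$
\sum_ja_{jj}^2\le N^{-2\delta}\,N^{2/p}\,\|w\|_{\ell^q}^2\le16\,N^{1/2-\delta}.
$$
The $\zeta_{jj}$ are independent and centered, so
$$
\mathrm E\Big\|\sum_ja_{jj}\zeta_{jj}\Big\|^2\le16\int_{\mathbb Y^2}N^{1/2-d(r)-d(s)}\;\mathrm E\big[\varepsilon_0(r)^2\varepsilon_0(s)^2\big]\,\mu(dr)\mu(ds).
$$
The power of $N$ is at most one and tends to zero pointwise. The other factor has integral $\mathrm E\|\varepsilon_0\|^4<\infty$. Hence the right side tends to zero, which proves (5.2). ∎

### 5.3 Proof of Theorem 3.3

Since $U(j+1)^{T-I}U^*=(j+1)^{D_d-I}$, the process $UX_n$ satisfies the assumptions of Theorem 3.2, with innovations $U\varepsilon_j$. Its sample and population autocovariances are $(U\otimes U)\widehat\Gamma_{N,h}$ and $(U\otimes U)\Gamma_h$. Apply the isometry $U^*\otimes U^*$ to each coordinate of (3.4). ∎

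## 6 Some Open Questions

**Question 1.** In Section 5.2, fourth moments enter only through the diagonal. For real innovations with tail index $\alpha\in(2,4)$, the Rosenblatt limit holds when $\alpha d>1$ (Horváth and Kokoszka, 2008, Theorem 3.1(b)). What is the sharp tail condition when $d$ varies over $\mathbb Y$?

**Question 2.** The mixed case raised in [DZ], in which $d$ takes values on both sides of $1/4$, is not treated here. Can the bounds (5.1) and (5.4) be combined to identify its limit?

## Appendix A: The $L^4$ Condition

*Proof of Proposition 3.4:*

(1) If $\mu(F)<\infty$, then $\|\mathbf 1_F\varepsilon_0\|^4\le\mu(F)\|\varepsilon_0\|_{L^4(\mathbb Y)}^4$. So Theorem 3.2 applies to the innovations $\mathbf 1_F\varepsilon_j$. Their Brownian motion is $\mathbf 1_FW$. By (4.1) and density, their Rosenblatt variable is $\mathbf 1_{F\times F}\mathfrak R$.

(2) Convergence implies tightness. Conversely, suppose the sequence is tight and let $Z$ be a subsequential limit. By (1), $\mathbf 1_{F\times F}Z$ has the law of $\mathbf 1_{F\times F}(\mathfrak R,\dots,\mathfrak R)$ whenever $\mu(F)<\infty$. Letting $F\uparrow\mathbb Y$ identifies the law of $Z$, and Prokhorov's theorem gives (3.4).

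(3) We use the heavy-tail effect of Horváth and Kokoszka (2008, Theorem 3.1(a)), spreading large innovations over long intervals so that the $L^4$ norm does not detect them.

Partition $(0,\infty)$ into intervals $B_k$ of length $k^4$, $k\ge1$. The functions $e_k\doteq k^{-2}\mathbf 1_{B_k}$ are orthonormal. Let $K_j$ be positive integer-valued with $\mathrm P(K_j\ge k)=k^{-5/2}$, and let $\eta_j$ be uniform random signs, all independent. Put
$$
\varepsilon_j\doteq\eta_jK_je_{K_j},\qquad d\equiv\tfrac13.
$$
Then $\|\varepsilon_0\|_{L^4(\mathbb Y)}=1$ and $\mathrm E\|\varepsilon_0\|^2=\mathrm EK_0^2<\infty$. Since $d$ is constant, (3.3) and all the hypotheses printed in [DZ] hold, with $U=I$. From $\mathrm P(K_0=k)\le\frac52k^{-7/2}$ we get
$$
\mathrm E\langle X_0,e_k\rangle^2=k^2\,\mathrm P(K_0=k)\sum_{j\ge1}j^{-4/3}\le10\,k^{-3/2}.
$$
Testing against $e_k\otimes e_k$ shows that, for all $k\ge1$ and $1\le n\le N$,
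$$
\|\widehat\gamma_{N,0}-\gamma_0\|\ge N^{-1}\langle X_n,e_k\rangle^2-10\,k^{-3/2}. \tag{A.1}
$$

Take $N=m^5$. With probability $1-(1-1/N)^N\ge1/2$, some $n\in\{1,\dots,N\}$ has $K_n\ge m^2$. Condition on all the $K_j$, choose the first such $n$, and put $k=K_n$. Then $\langle X_n,e_k\rangle=\eta_nk+R$, where $R$ does not involve $\eta_n$. Hence $|\langle X_n,e_k\rangle|\ge k$ with conditional probability at least $1/2$.

Here $\Xi_N$ is multiplication by $N^{1/3}=m^{5/3}$. By (A.1), with probability at least $1/4$,
$$
\|\Xi_N(\widehat\gamma_{N,0}-\gamma_0)\|\ge m^{5/3}\big(m^{-1}-10\,m^{-3}\big).
$$
The right side tends to infinity, so the sequence is not tight. ∎

## References

Bai, S. and Taqqu, M. S. (2014). Generalized Hermite processes, discrete chaos and limit theorems. *Stochastic Process. Appl.* 124, 1710–1739.

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

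Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

Characiejus, V. and Račkauskas, A. (2013). The central limit theorem for a sequence of random processes with space-varying long memory. *Lith. Math. J.* 53, 149–160.

Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. *Stochastic Process. Appl.* 21, 305–317.

Dudley, R. M. (2002). *Real Analysis and Probability.* Cambridge University Press.

Düker, M.-C. (2018). Limit theorems for Hilbert space-valued linear processes under long range dependence. *Stochastic Process. Appl.* 128, 1439–1465.

Düker, M.-C., Ruiz-Medina, M. D. and Zoubouloglou, P. (2026). A Dobrushin–Major–Taqqu theorem for Hilbert space-valued random variables. arXiv:2611.06011.

[DZ] Düker, M.-C. and Zoubouloglou, P. (2025). Scaling limits for sample autocovariance operators of Hilbert space-valued linear processes. arXiv:2506.17168, version of June 2025.

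Fox, R. and Taqqu, M. S. (1987). Multiple stochastic integrals with dependent integrators. *J. Multivariate Anal.* 21, 105–127.

Giraitis, L., Koul, H. L. and Surgailis, D. (2012). *Large Sample Inference for Long Memory Processes.* Imperial College Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Horváth, L. and Kokoszka, P. (2008). Sample autocovariances of long-memory time series. *Bernoulli* 14, 405–418.

Itô, K. (1951). Multiple Wiener integral. *J. Math. Soc. Japan* 3, 157–169.

Mas, A. (2002). Weak convergence for the covariance operators of a Hilbertian linear process. *Stochastic Process. Appl.* 99, 117–135.

Surgailis, D. (1982). Zones of attraction of self-similar multiple integrals. *Lietuvos Matematikos Rinkinys* 22, 185–201.
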